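# Optimal Debiasing by Flattening the Discrete Laplace Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Hillebrand, Imola, Pagh and Sejer (2026) showed that one discrete Laplace release of $x\in\mathbb Z^n$ yields an unbiased estimator of $f(x)$ for every integrable $f$. Their estimator evaluates $f$ at $3^n$ points. For bounded $f$ and small $\varepsilon$, its variance can be as large as roughly $(2/\varepsilon)^{4n}$. We modify the noise near its mode, keeping the same privacy level and the same class of functions, and show the following.

1. With one extra released bit, a **single** evaluation of $f$ suffices, and the exponential factor in the worst-case variance drops to its square root.
2. With more evaluations, this factor drops to roughly $(4/\varepsilon)^n$.
3. For **every** number of evaluations, our worst-case variance is optimal among **all** $\varepsilon$-differentially private mechanisms, up to a factor that is an absolute constant for $\varepsilon\le1$.

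In particular, for $\varepsilon\le 1$ the least worst-case variance of any private release that debiases all functions $f:\mathbb Z^n\to[-1,1]$ is $\Theta(\varepsilon^{-2}\sqrt n\,\rho^n)$, where $\rho=2/(\tau+\tau^3)$ and $\tau=\tanh(\varepsilon/2)$. We also reduce the loss relative to the naive plug-in estimator from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-2})$ per coordinate, using two evaluations.

## 1 Introduction

A differentially private release can be reused for any number of analyses at no further privacy cost. A curator can therefore publish a noisy version of a vector $x$ before knowing which functions $f(x)$ will be needed. Evaluating a non-linear $f$ on the noisy vector is usually biased, and bias does not average out when many estimates are combined. This has motivated a line of work on removing bias in post-processing (Hillebrand et al., 2023; Calmon et al., 2025; Hillebrand et al., 2026; Du et al., 2026). We ask which release makes debiasing cheapest and most accurate.

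**Debiasing the Discrete Laplace Mechanism.** Let $p=e^{-\varepsilon}$ and $\tau=\frac{1-p}{1+p}$. Let $\tilde x$ be $x$ plus independent discrete Laplace noise with parameter $p$ in each coordinate. The main theorem of Hillebrand, Imola, Pagh and Sejer (2026, Theorem 2), henceforth HIPS, states that if $\mathbb E|f(\tilde x)|<\infty$ then $\mathbb E[G(\tilde x)]=f(x)$, where

$$G(y)=\sum_{\xi\in\{-1,0,1\}^n}f(y+\xi)\prod_{j=1}^n\alpha_{\xi_j},\qquad \alpha_0=1+\tfrac{2p}{(1-p)^2},\quad \alpha_{\pm1}=-\tfrac{p}{(1-p)^2}.\tag{1}$$

Their Theorem 4 shows that $G$ is the only deterministic unbiased estimator based on $\tilde x$, and that randomization cannot lower its variance. They name the exponential running time and the possibly large variance as the two limitations of the method.

**Changing the Mechanism.** By this uniqueness, any gain in variance must come from a different release. We show that a small change improves both costs exponentially, and we determine how far such improvements can go. The table gives the worst-case variance over $f:\mathbb Z^n\to[-1,1]$ for bounded $\varepsilon$, and the base of its exponential growth in $n$.

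| Release | Evaluations | Worst-case variance | Base as $\varepsilon\to0$ | Base at $\varepsilon=1$ |
|---|---|---|---|---|
| Discrete Laplace (HIPS) | $3^n$ | $\Theta(\tau^{-4n})$ | $16/\varepsilon^4$ | $21.9$ |
| Theorem 1 | $1$ | $\Theta(\varepsilon^{-2}\tau^{-2n})$, optimal | $4/\varepsilon^2$ | $4.68$ |
| Theorem 2 | unrestricted | $\Theta(\varepsilon^{-2}\sqrt n\,\rho^n)$, optimal | $4/\varepsilon$ | $3.57$ |

### 1.1 Overview of Our Contributions

Section 2 gives the constructions. Theorem 1 lowers the probability of one outcome of the noise and releases a sign along with the noisy vector. A multiple of this sign times the plug-in estimate is then unbiased. Theorem 2 flattens the noise on its $k$ most likely values and uses $k$ evaluations.

Section 3 contains our main result, Theorem 3. Write $\mu_k$ for the $k$th largest probability of the $n$-dimensional discrete Laplace distribution. For bounded $\varepsilon$, the optimal worst-case variance with $q$ evaluations is

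$$\Theta\Big(\min_{k\le q}\ \frac1{\varepsilon^2\,k\,\mu_k^2}\Big).$$

The lower bound allows arbitrary private mechanisms and adaptive, randomized estimators. Theorem 5 then gives an error bound for each individual function in terms of the naive estimator. Proposition 6 shows that the estimator (1) remains available from the release of Theorem 1, with at most twice its second moment.

### 1.2 Related Work

**Debiasing a Given Mechanism.** Hillebrand et al. (2023) treat polynomials under Laplace noise, and Calmon et al. (2025) treat twice differentiable univariate functions. Ghazi et al. (2022) debias thresholds under discrete Laplace noise. HIPS is the closest work to ours. More recently, Du et al. (2026) composed univariate debiasing operators across coordinates and derived operators for staircase, Tulap and discrete Gaussian noise. They leave the control of variance, and its bearing on the choice of mechanism, to future work.

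**Local Privacy.** Our extra bits use the idea of Hadamard response (Acharya et al., 2019; see also Bassily and Smith, 2015). Acharya et al. (2020) apply it within blocks whose identity is public. We apply it within a window whose position is itself noisy, and both parts share one privacy budget without splitting it. Xiang et al. (2019) study the same $\ell_1$ privacy constraint on a finite box. They obtain unbiased estimates of frequencies and range counts, and their variance bound for ranges does not depend on the size of the box.

**Lower Bounds.** Our reduction in Lemma 7 is an averaged form of the Hammersley–Chapman–Robbins argument, which Nikolov and Tang (2024) used for unbiased private mean estimation. Lemma 8 is a lattice analogue of known extremal properties of Laplace-type noise (Wang et al., 2014; Koufogiannis et al., 2015; Awan and Ramasethu, 2023). Linder et al. (2025) and Steinke and Steinke (2025) also count evaluations of a black box, but their mechanisms have access to $f$.

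### 1.3 Definitions

We write $|z|$ for the $\ell_1$ norm and call $z,z'\in\mathbb Z^n$ *neighbors* if $|z-z'|=1$.

**Definition 1** (Dwork et al., 2006). A mechanism $\mathcal M$ on $\mathbb Z^n$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]$ for all neighbors $x,x'$ and all measurable $E$.

**Definition 2** (Ghosh et al., 2009). The distribution $\mathrm{DLap}(p)^n$ has mass function $\mu(z)=\tau^np^{|z|}$. The *discrete Laplace mechanism* outputs $\tilde x=x+\eta$ with $\eta\sim\mu$.

The mean square error of the naive estimator is $\mathrm{MSE}_f(x)=\mathbb E[(f(\tilde x)-f(x))^2]$. Let $\mu_1\ge\mu_2\ge\cdots$ be the values of $\mu$, listed with multiplicity. For $q\in\{1,2,\dots,\infty\}$ put

$$M_q=\max_{k\le q}\,k\mu_k^2,\qquad N_q=\sum_{k\le q}\mu_k^2 .$$

The maximum also exists for $q=\infty$, because $k\mu_k^2\le\mu_k\to0$.

**Definition 3.** A *$q$-evaluation scheme* consists of an $\varepsilon$-DP mechanism and a possibly randomized estimator. The estimator receives the output of the mechanism and black-box access to $f:\mathbb Z^n\to[-1,1]$. It evaluates $f$ at up to $q$ adaptively chosen points and returns a value $g_f$ with $\mathbb E[g_f]=f(x)$, for all $f$ and $x$. For $q=\infty$ the estimator may depend on $f$ arbitrarily. We let $V_q$ be the infimum of $\sup_{f,x}\operatorname{Var}(g_f)$ over all such schemes.

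As in HIPS, the mechanism does not depend on $f$.

## 2 Debiasing a Flattened Discrete Laplace Mechanism

**One Evaluation.** Draw $\eta\sim\mu$ and an independent uniform sign $b$. If $(\eta,b)=(0,-1)$, start over with probability $1-p^2$. Release $(y,b)$, where $y=x+\eta$ and $(\eta,b)$ is the accepted pair. Thus

$$\Pr[(y,b)]=\frac{h_b(y-x)}{2Z},\qquad h_b(z)=\begin{cases}p^2&\text{if }(z,b)=(0,-1),\\ p^{|z|}&\text{otherwise,}\end{cases}\qquad Z=\tau^{-n}-\frac{1-p^2}2.\tag{2}$$

Since $\tau^{-n}/2\le Z\le\tau^{-n}$, the expected number of rounds is at most two.

**Theorem 1.** *The mechanism (2) is $\varepsilon$-DP. Let $A=2Z/(1-p^2)$ and $g(y,b)=A\,b\,f(y)$. For every $f:\mathbb Z^n\to\mathbb R$ with $\mathbb E|f(\tilde x)|<\infty$,*

$$\mathbb E[g]=f(x)\qquad\text{and}\qquad \mathbb E[g^2]\le\frac{4\,\tau^{-2n}}{(1-p^2)^2}\,\mathbb E[f(\tilde x)^2].$$

*Proof.* Each $h_b$ changes by a factor $p^{\pm1}$ between neighbors. This includes $h_{-1}$ at the origin, whose neighbors have value $p$. Privacy follows.

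The difference $h_1-h_{-1}$ equals $1-p^2$ at the origin and vanishes elsewhere. Hence, with all sums converging absolutely,

$$\mathbb E[g]=\frac A{2Z}\sum_y(h_1-h_{-1})(y-x)\,f(y)=f(x).$$

Finally, $h_b\le\tau^{-n}\mu$ gives $\mathbb E[g^2]\le A^2Z^{-1}\tau^{-n}\,\mathbb E[f(\tilde x)^2]$. The bound follows from $Z\le\tau^{-n}$. ∎

**Many Evaluations.** Fix $k\ge1$. Let $z_1,\dots,z_k$ be $k$ points of $\mathbb Z^n$ of smallest norm and let $r=\max_j|z_j|$, so that $\mu_k=\tau^np^r$. Let $d=\lceil\log_2(k+1)\rceil$ and choose distinct nonzero vectors $v_1,\dots,v_k\in\{0,1\}^d$. For $w\in\{0,1\}^d$ put $\chi_j(w)=(-1)^{\langle v_j,w\rangle}$ and

$$h_w(z)=\begin{cases}p^r&\text{if }z=z_j\text{ and }\chi_j(w)=1,\\ p^{r+1}&\text{if }z=z_j\text{ and }\chi_j(w)=-1,\\ p^{|z|}&\text{if }z\notin\{z_1,\dots,z_k\}.\end{cases}$$

The mechanism releases $(y,w)$ with probability

$$\frac{2^{-d}\,h_w(x-y)}{Z_k},\qquad\text{where } Z_k=2^{-d}\sum_{w,z}h_w(z).\tag{3}$$

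Since $h_w(z)\le p^{|z|}$, it can again be sampled by rejection from discrete Laplace noise.

**Theorem 2.** *The mechanism (3) is $\varepsilon$-DP. Define*

$$g(y,w)=\frac{2Z_k}{k(1-p)p^r}\sum_{j=1}^k\chi_j(w)\,f(y+z_j).$$

*For every $f:\mathbb Z^n\to\mathbb R$ with $\mathbb E|f(\tilde x)|<\infty$,*

$$\mathbb E[g]=f(x)\qquad\text{and}\qquad\mathbb E[g^2]\le\frac{4}{(1-p)^2\,k\mu_k^2}\cdot\frac1k\sum_{j=1}^k\mathbb E[f(\tilde x+z_j)^2].$$

The proof is in Appendix A. Given $y$, the sign $\chi_j(w)$ has nonzero mean only if $y+z_j=x$, which removes the bias. Orthogonality of the signs controls the variance.

## 3 Properties of the Estimators

We first show that Theorem 2 is optimal (Section 3.1). We then compare with the naive estimator (Section 3.2) and with the estimator (1) (Section 3.3).

### 3.1 Optimality Among All Private Mechanisms

**Theorem 3.** *Let $n\ge1$ and $q\in\{1,2,\dots,\infty\}$.*

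*(a) For every $\varepsilon>0$,*

$$\frac{\coth^2\varepsilon}{N_q}-1\ \le\ V_q\ \le\ \frac4{(1-p)^2M_q}.$$

*(b) For every $\varepsilon_0>0$ there is $c>0$, depending only on $\varepsilon_0$, such that for all $\varepsilon\le\varepsilon_0$,*

$$V_q\ \ge\ \frac c{(1-p)^2M_q}.$$

**Corollary 4.** *For $\varepsilon\le\varepsilon_0$, with constants depending only on $\varepsilon_0$,*

$$V_1=\Theta(\varepsilon^{-2}\tau^{-2n})\qquad\text{and}\qquad V_\infty=\Theta(\varepsilon^{-2}\sqrt n\,\rho^n),\quad\text{where }\rho=\frac2{\tau(1+\tau^2)}.$$

The proofs are in Appendices B.1–B.6. We test a scheme on a function with random signs. Small variance then forces the posterior distribution of $x$ to differ noticeably, in $\ell_2$, from its local averages. Privacy prevents a posterior from being more concentrated than $\mu$, and this gives the lower bound in (a).

That bound can be a factor $\sqrt n$ too small. To recover this factor we show, through an entropy inequality, that a posterior almost as concentrated as $\mu$ must locally decay at nearly the largest rate that privacy allows. Such a posterior is close to a fixed multiple of its local average.

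**Comment.** By part (a), the variance in Theorem 1 for $|f|\le1$ is at most $4(1+p^2)^{-2}(V_1+1)$, for all $n$ and $\varepsilon$. So even its leading constant is optimal as $\varepsilon\to0$. Also, $M_q\le q\tau^{2n}$, so improving on the base $\tau^{-2}$ requires exponentially many evaluations.

### 3.2 Bounding the MSE by That of the Naive Estimator

HIPS (Theorem 5) bound the mean square error of (1) by

$$\Big(3\,\tfrac{(1+p^2)^2+2p}{(1-p)^4}\Big)^n\,\mathrm{MSE}_f(x).\tag{4}$$

The estimator of Theorem 1 has no bound of this form, since it is not exact on constant functions. A second evaluation repairs this. Let $\bar\mu=(h_1+h_{-1})/(2Z)$ be the law of $y-x$ in (2), and let $\lambda$ be the mass function of $\mathrm{DLap}(\sqrt p)^n$.

**Theorem 5.** *Given the release (2), draw $\zeta\sim\lambda$ independently and let*

$$g^*=f(y)+A\,b\,\frac{\bar\mu(\zeta)}{\lambda(\zeta)}\big(f(y)-f(y+\zeta)\big).$$

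*If $\mathrm{MSE}_f(x)<\infty$, then $\mathbb E[g^*]=f(x)$ and*

$$\operatorname{Var}(g^*)\le\frac{50}{(1-p^2)^2}\,\coth^{2n}(\varepsilon/4)\;\mathrm{MSE}_f(x).$$

The proof is in Appendix B.7. The base $\coth^2(\varepsilon/4)$ is smaller than the base in (4) for every $\varepsilon$, because

$$(1-p)^4\coth^2(\varepsilon/4)=\big((1+\sqrt p)^3(1-\sqrt p)\big)^2\le(27/16)^2<3.$$

As $\varepsilon\to0$, the two bases are asymptotic to $16/\varepsilon^2$ and $18/\varepsilon^4$. By Theorem 3(a), no two-evaluation scheme has a base below $\tau^{-2}\sim4/\varepsilon^2$.

### 3.3 An Exponential Gap Between the Mechanisms

**Proposition 6.** *(a) For $f(z)=(-1)^{|z|}$, every unbiased estimator based on $\tilde x$ has variance at least $\tau^{-4n}-1$. For every $f$ with $|f|\le1$, the estimator (1) has variance at most $\tau^{-4n}$.*

*(b) For every $f$ with $\mathbb E|f(\tilde x)|<\infty$, the release (2) admits an unbiased estimator with second moment at most $2\,\mathbb E[G(\tilde x)^2]$.*

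*Proof.* (a) This is the parity example of HIPS (Proposition 6). Since $\alpha_0+2|\alpha_1|=\tau^{-2}$, we have $|G|\le\tau^{-2n}$ whenever $|f|\le1$, and $G=\tau^{-2n}f$ for parity. The lower bound follows because $G$ has minimum variance (HIPS, Theorem 4).

(b) By (2), $\Pr[(y,1)]=\mu(y-x)/(2Z\tau^n)$. Hence $2Z\tau^n\,\mathbf 1[b=1]\,G(y)$ is unbiased. Its second moment is $2Z\tau^n\,\mathbb E[G(\tilde x)^2]$, and $Z\tau^n\le1$. ∎

The lower bound in (a) extends to every mechanism that is a post-processing of $\tilde x$. On integer data this includes the Laplace mechanism and the staircase mechanisms with shape parameter at most $1/2$ (HIPS, Theorems 10 and 17).

## 4 Discussion and Limitations

For bounded $\varepsilon$, we have determined the trade-off between evaluations and worst-case variance up to a constant factor. The constant $c$ is not explicit, and we do not claim that it is uniform as $\varepsilon_0\to\infty$.

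Our estimators need the modified release, so they do not apply to data already published with discrete Laplace noise. Their worst-case variance is still exponential in $n$, which Theorem 3 shows is unavoidable. On structured functions, such as sums of univariate terms, the estimator (1) can be far more accurate than those of Section 2. Proposition 6(b) preserves its second moment up to a factor two, but not necessarily its variance. Finding the best release for a restricted class of functions, or under approximate privacy, is a natural next question.

## A Omitted Proofs for Section 2

*Proof of Theorem 2.* Let $S=\{z_1,\dots,z_k\}$. A point outside $S$ with a neighbor in $S$ has norm $r$ or $r+1$. So on any pair of neighbors that meets $S$, both values of $h_w$ lie in $\{p^r,p^{r+1}\}$. On all other pairs $h_w(z)=p^{|z|}$. This proves privacy.

For uniform $w$, the $\chi_j(w)$ are orthonormal and have mean zero. Since $h_w(z_j)=p^r\big(\frac{1+p}2+\frac{1-p}2\chi_j(w)\big)$,

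$$2^{-d}\sum_w\chi_j(w)h_w(z)=\frac{(1-p)p^r}2\,\mathbf 1[z=z_j].$$

The expectation of $g$ converges absolutely, because $h_w(x-y)\le p^{|x-y|}\le p^{-r}p^{|x-y-z_j|}$. Therefore

$$\mathbb E[g]=\frac1k\sum_j\sum_y\mathbf 1[x-y=z_j]\,f(y+z_j)=f(x).$$

For the second moment, first bound $h_w$ by $\tau^{-n}\mu$ and then use orthonormality:

$$\mathbb E[g^2]\le\frac{4Z_k\,\tau^{-n}}{k^2(1-p)^2p^{2r}}\sum_y\mu(x-y)\sum_jf(y+z_j)^2 .$$

The claim follows from $Z_k\le\tau^{-n}$ and $\mu_k=\tau^np^r$. ∎

## B Omitted Proofs for Section 3

A probability distribution $\pi$ on $\mathbb Z^n$ is *$p$-smooth* if $\pi(z')\ge p\,\pi(z)$ for all neighbors $z,z'$. It is then positive everywhere. Taking marginals and conditioning on coordinates both preserve smoothness.

A *filter* is an operator $(K\pi)(z)=\sum_u\kappa(u)\pi(z+u)$, where $\kappa$ has finite support and $\kappa(0)=1$. We write $\Phi_s=\sum_z\mu(z)^s$, and $H$ denotes Shannon entropy in nats. Constants hidden by $\lesssim$ and $O(\cdot)$ depend only on an upper bound for $\varepsilon$.

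### B.1 Reduction to Smooth Distributions

**Lemma 7.** *Let $0<p'<p$ and let $K$ be a filter. Suppose that $\sum_{z\in S}(K\pi)(z)^2\le\Gamma$ for every $p'$-smooth $\pi$ and every finite set $S$ with $|S|\le q$. Then $V_q+1\ge1/\Gamma$.*

*Proof.* Take a scheme with finite worst-case variance $V$. Let $\omega$ consist of the output of the mechanism and the coins of the estimator, and let $P_x$ be its law on input $x$. Let $\beta$ be the mass function of $\mathrm{DLap}(p'/p)^n$. Put

$$Q=\sum_x\beta(x)P_x,\qquad \pi_\omega(x)=\beta(x)\frac{dP_x}{dQ}(\omega).$$

By privacy, $\pi_\omega$ is a $p'$-smooth distribution for $Q$-almost every $\omega$.

Fix a finite set $B\subset\mathbb Z^n$. Let $f$ have independent uniform signs on $B$ and vanish elsewhere. Unbiasedness gives $\int\pi_\omega(x)g_f(\omega)\,dQ=\beta(x)f(x)$. For $z\in B$ we have $\mathbb E_f[f(z)f(z+u)]=\mathbf 1[u=0]$. Hence

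$$\beta(B)=\int\mathbb E_f\Big[g_f(\omega)\sum_{z\in B}(K\pi_\omega)(z)f(z)\Big]dQ.\tag{5}$$

Fix $\omega$, and let $S$ be the set of points of $B$ at which the estimator evaluates $f$. For $q=\infty$ take $S=B$. Given the evaluations, $g_f(\omega)$ is determined and the remaining signs are uniform. So the sum in (5) may be restricted to $S$.

Listed in order of first evaluation, the terms of this sum are martingale differences. Its second moment is therefore $\mathbb E_f\sum_{z\in S}(K\pi_\omega)(z)^2\le\Gamma$. By Cauchy–Schwarz,

$$\beta(B)^2\le\Gamma\,\mathbb E_f\int g_f^2\,dQ\le\Gamma(V+1).$$

Now let $B$ increase to $\mathbb Z^n$. ∎

### B.2 Majorization

**Lemma 8.** *If $\pi$ is $p$-smooth, then $\sum_z(\pi(z)-t)_+\le\sum_z(\mu(z)-t)_+$ for all $t>0$. Consequently $\sum_z\pi(z)^s\le\Phi_s$ for $s\ge1$, and $\sum_{z\in S}\pi(z)^2\le N_q$ whenever $|S|\le q$.*

*Proof.* First let $n=1$. Sort the masses as $\pi_1\ge\pi_2\ge\cdots$ and put $T_k=\sum_{j>k}\pi_j$. The set of the $j$ heaviest points has at least two outside neighbors, each of mass at least $p\pi_j$. Thus $\pi_{j+2}\ge p\pi_j$ for $j\ge1$, and so $T_{k+2}\ge pT_k$ for $k\ge0$.

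If $z_0$ is a mode, summing $\pi(z)\ge\pi_1p^{|z-z_0|}$ gives $\pi_1\le\tau$. So $T_0=1$ and $T_1\ge1-\tau$. All these inequalities are equalities for $\mu$, and induction gives $T_k(\pi)\ge T_k(\mu)$. The claim follows from $\sum_z(\pi(z)-t)_+=\max_{k\ge0}(1-T_k-kt)$.

For general $n$, replace $\pi$ on each line in direction $i$ by the multiple of $p^{|z_i|}$ with the same total mass. This preserves smoothness. By the case $n=1$, it does not decrease $\sum_z(\pi(z)-t)_+$. Doing so for $i=1,\dots,n$ turns $\pi$ into $\mu$.

Integrating over $t$ gives $\sum_z\phi(\pi(z))\le\sum_z\phi(\mu(z))$ for every nondecreasing convex $\phi$ with $\phi(0)=0$. The choice $\phi(u)=u^s$ gives the second claim, and also the third when $q=\infty$. For finite $q$ take $\phi(u)=(u^2-\mu_q^2)_+$. Then

$$\sum_{z\in S}\pi(z)^2\le q\mu_q^2+\sum_z\phi(\mu(z))=N_q.\qquad∎$$

The filter $(K_0\pi)(z)=\pi(z)-\pi(z+e_1)/\cosh\varepsilon$ satisfies $|K_0\pi|\le(\tanh\varepsilon)\,\pi$ for every $p$-smooth $\pi$. Hence

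$$\sum_{z\in S}(K_0\pi)(z)^2\le N_q\tanh^2\varepsilon\qquad\text{whenever }|S|\le q.\tag{6}$$

### B.3 Two Entropy Inequalities

For $\theta\in(0,1)$, let $\tau_\theta=\frac{1-\theta}{1+\theta}$ and let $H_\theta$ be the entropy of the one-dimensional distribution $\mathrm{DLap}(\theta)$.

Let $\nu$ be $\theta$-smooth on $\mathbb Z$ and let $m$ be a median of $\nu$. Write $W(j)$ for the mass of the integers between $m$ and $j$, inclusive. Orient each edge $(j,j')$ of $\mathbb Z$ away from $m$, and define its *slack* as $\sigma(j,j')=\nu(j')-\theta\nu(j)\ge0$.

**Lemma 9.** *With the sum taken over all oriented edges,*

$$H(\nu)-H_\theta\ \ge\ \frac1{8\tau_\theta}\sum_{(j,j')}\sigma(j,j')W(j)+\frac14\big(\tau_\theta-\nu(m)\big)^2.$$

*Proof.* Let $\nu_0=\mathrm{DLap}(\theta)$ and $D(t)=\sum_j(\nu_0(j)-t)_+-\sum_j(\nu(j)-t)_+$. By Lemma 8, $D\ge0$, and so $D(t)=0$ for $t\ge\tau_\theta$. For $u\in[0,1]$ we have $u-u\ln u=\int_0^1\min(u,t)\frac{dt}t$ and $u^2=2\int_0^1(u-t)_+\,dt$. Therefore

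$$H(\nu)-H_\theta=\int_0^{\tau_\theta}\frac{D(t)}t\,dt\ \ge\ \frac{\|\nu_0\|_2^2-\|\nu\|_2^2}{2\tau_\theta}.\tag{7}$$

We now compute $\|\nu\|_2^2$. Let $a=\nu(m)$, and let $L$ and $R$ be the masses strictly to the left and right of $m$. For $j\ge m$ put $T(j)=\sum_{l\ge j}\nu(l)$. Then

$$\sum_{l\ge j}\sigma(l,l+1)=(1-\theta)T(j)-\nu(j).\tag{8}$$

Multiply (8) by $\nu(j)$ and sum over $j>m$, using $2\sum_{j>m}\nu(j)T(j)=R^2+\sum_{j>m}\nu(j)^2$. This gives

$$\sum_{j>m}\nu(j)^2=\tau_\theta R^2-\frac2{1+\theta}\sum_{l\ge m}\sigma(l,l+1)\,(W(l)-a).$$

The same identity holds to the left of $m$. Since $L+R=1-a$,

$$\|\nu\|_2^2=a^2+\frac{\tau_\theta}2\big((1-a)^2+(R-L)^2\big)-\frac2{1+\theta}\sum\sigma\,(W-a).$$

In particular, $\|\nu_0\|_2^2=\tau_\theta^2+\frac{\tau_\theta}2(1-\tau_\theta)^2$. With $d=\tau_\theta-a$ we obtain

$$\|\nu_0\|_2^2-\|\nu\|_2^2=d\Big(a+\frac{\tau_\theta(a+\tau_\theta)}2\Big)-\frac{\tau_\theta}2(R-L)^2+\frac2{1+\theta}\sum\sigma\,(W-a).\tag{9}$$

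By (8) at $j=m$, the total slacks on the two sides are $(1-\theta)R-\theta a$ and $(1-\theta)L-\theta a$. Their sum is $\sum\sigma=(1+\theta)d$, so $d\ge0$. Their difference is at most their sum in absolute value, so $\tau_\theta|R-L|\le d$. Since $m$ is a median, also $|R-L|\le a$.

Thus $\tau_\theta(R-L)^2\le ad$. As $W\ge a$, the right side of (9) is at least

$$\frac{ad}2+\frac{d\tau_\theta^2}2+\sum\sigma\,(W-a)\ \ge\ \frac14\sum\sigma W+\frac{d\tau_\theta^2}2 .$$

Insert this in (7) and use $d\le\tau_\theta$. ∎

**Lemma 10.** *Let $\pi$ be $p$-smooth on $\mathbb Z^n$, let $s\in[2,4]$, and put $\theta=p^s$. Define $\Delta\ge0$ by $\sum_z\pi(z)^s=e^{-\Delta}\Phi_s$, and let $\nu$ be the distribution proportional to $\pi^s$. Then*

$$H(\nu)-nH_\theta\le4\sqrt n\,(1+\Delta).$$

*Proof.* Let $\Lambda(u)=\ln\Phi_u$. Then $\Lambda''(u)$ is the variance of $\varepsilon|z|$ under $\mathrm{DLap}(p^u)^n$. So for $u\ge1$,

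$$\Lambda''(u)\le n\varepsilon^2\frac{2p^u}{(1-p^u)^2}=\frac{n\varepsilon^2}{2\sinh^2(u\varepsilon/2)}\le2n.$$

Put $t=1/\sqrt n$ and $\ell=\mathbb E_\nu[-\ln\pi]$. By Jensen's inequality, Lemma 8 and Taylor's theorem,

$$\Lambda(s)-\Delta+t\ell\le\ln\sum_z\pi(z)^{s-t}\le\Lambda(s-t)\le\Lambda(s)-t\Lambda'(s)+1.$$

Hence $\ell+\Lambda'(s)\le\sqrt n(1+\Delta)$. The lemma follows because $H(\nu)=\Lambda(s)-\Delta+s\ell$ and $nH_\theta=\Lambda(s)-s\Lambda'(s)$. ∎

### B.4 A Filter That Gains a Factor $\sqrt n$

**Lemma 11.** *Let $s\in[2,4]$, $\theta=p^s$ and $\gamma=2\cosh\varepsilon-2\tau_\theta\sinh\varepsilon$. Define the filter*

$$(K_s\pi)(z)=\pi(z)-\frac1{n\gamma}\sum_{i=1}^n\big(\pi(z+e_i)+\pi(z-e_i)\big).$$

*Then every $p$-smooth $\pi$ satisfies $\sum_z|(K_s\pi)(z)|^s\lesssim\varepsilon^s\,\Phi_s/\sqrt n$.*

*Proof.* Take $\nu$ and $\Delta$ from Lemma 10. Let $X\sim\nu$ and $\delta=(1+\Delta)/\sqrt n$. Since $\nu$ is $\theta$-smooth, so is the conditional law $\nu_i$ of $X_i$ given $X_{<i}$. Let $m_i$ be the smallest median of $\nu_i$, and let $W_i$ and $\sigma_i$ be the associated quantities from Lemma 9. Put $D_i=H(\nu_i)-H_\theta\ge0$. The chain rule for entropy and Lemma 10 give

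$$\frac1n\sum_i\mathbb E[D_i]\le4\delta.\tag{10}$$

*Step 1: a pointwise expansion.* The median $m_i$ depends only on earlier coordinates, so it is constant on each line in direction $i$. Orient each edge $(u,u')$ of such a line away from $m_i$, and put

$$a(u,u')=\frac{\nu(u')/\nu(u)-\theta}{1/\theta-\theta}\in[0,1].$$

Then $\pi(u')/\pi(u)=p\big(1+(\theta^{-2}-1)a(u,u')\big)^{1/s}$. This ratio is $p+O(\varepsilon a(u,u'))$, and its reciprocal is $1/p+O(\varepsilon a(u,u'))$.

Let $a_i\in[0,1]$ be the average of $a$ over the two edges at $X$ in direction $i$. Both edges point away from $X$ if $X_i=m_i$, and exactly one does otherwise. Hence

$$\frac{\pi(X+e_i)+\pi(X-e_i)}{\pi(X)}=2\cosh\varepsilon-2\sinh\varepsilon\cdot\mathbf 1[X_i=m_i]+O(\varepsilon a_i).$$

Since $\gamma\ge2p$, it follows that at every point

$$\frac{|(K_s\pi)(X)|}{\pi(X)}\lesssim\varepsilon\,(|Y|+\bar a),\qquad Y=\frac1n\sum_i\big(\mathbf 1[X_i=m_i]-\tau_\theta\big),\quad\bar a=\frac1n\sum_ia_i.\tag{11}$$

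*Step 2: $\mathbb E[Y^2]\lesssim\delta$.* The variables $\mathbf 1[X_i=m_i]-\nu_i(m_i)$ are martingale differences bounded by $1$. So their average has second moment at most $1/n$. By Lemma 9, $(\tau_\theta-\nu_i(m_i))^2\le4D_i$. By (10), the average of the terms $\tau_\theta-\nu_i(m_i)$ therefore has second moment at most $16\delta$. Since $Y$ is the difference of these two averages, the claim follows.

*Step 3: a weighted bound on the $a_i$.* Condition on $X_{<i}$, and let $\tilde\nu$ be the conditional law of $X$. Consider an edge $(u,u')$ in direction $i$ within its support, with $i$th coordinates $(j,j')$. Smoothness gives $\tilde\nu(u')\le\tilde\nu(u)/\theta$ and $W_i(j')\le(1+1/\theta)W_i(j)$. So the contribution of this edge to $\mathbb E[a_iW_i(X_i)\mid X_{<i}]$ is

$$\tfrac12a(u,u')\big(\tilde\nu(u)W_i(j)+\tilde\nu(u')W_i(j')\big)\lesssim\frac{\tilde\nu(u')-\theta\tilde\nu(u)}{1/\theta-\theta}\,W_i(j).$$

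Summing the numerator over the coordinates after $i$ gives $\sigma_i(j,j')$. Since $1/\theta-\theta\ge\tau_\theta$, Lemma 9 yields $\mathbb E[a_iW_i(X_i)\mid X_{<i}]\lesssim D_i$. By (10),

$$\frac1n\sum_i\mathbb E[a_iW_i(X_i)]\lesssim\delta.\tag{12}$$

*Step 4: $\mathbb E[\bar a^2]\lesssim\delta$.* Let $F_i$ be the distribution function of $W_i(X_i)$ given $X_{<i}$. On each side of $m_i$, including $m_i$ itself, the set $\{j:W_i(j)\le t\}$ has mass at most $t$. Hence $F_i(t)\le2t$.

Using fresh independent randomness, draw $U_i$ uniformly between $F_i(W_i(X_i)-)$ and $F_i(W_i(X_i))$. Given $X_{<i}$ and $U_{<i}$, the variable $U_i$ is uniform on $[0,1]$. So $U_1,\dots,U_n$ are independent and uniform, and $U_i\le2W_i(X_i)$.

Let $R_i=\#\{j:U_j\le U_i\}$. Given $U_i$, the variable $R_i-1$ is binomial with parameters $n-1$ and $U_i$. Therefore $\mathbb E(R_i-nU_i)_+\le1+\sqrt n/2$.

Expand $\bar a^2$, and bound each product $a_ia_j$ by the factor whose index has the larger value of $U$. This gives

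$$\bar a^2\le\frac2{n^2}\sum_ia_iR_i\le\frac4n\sum_ia_iW_i(X_i)+\frac2{n^2}\sum_i(R_i-nU_i)_+ .$$

By (12), $\mathbb E[\bar a^2]\lesssim\delta+1/\sqrt n\lesssim\delta$.

*Step 5: conclusion.* We have $|Y|+\bar a\le2$ and $2\le s\le4$. So (11) and Steps 2 and 4 give

$$\sum_z|(K_s\pi)(z)|^s=e^{-\Delta}\Phi_s\,\mathbb E\left|\frac{(K_s\pi)(X)}{\pi(X)}\right|^s\lesssim\varepsilon^s\,\Phi_s\,\frac{e^{-\Delta}(1+\Delta)}{\sqrt n}\le\frac{\varepsilon^s\Phi_s}{\sqrt n}.\qquad∎$$

### B.5 Volumes of Lattice Balls

Let $b_j=\#\{z:|z|\le j\}$ and $u_j=\tau^np^j$, so that $\mu_{b_j}=u_j$.

**Lemma 12.** *The ratios $b_{j+1}/b_j$ are nonincreasing in $j$. For every $s>0$, $\ \Phi_s\le11\sqrt n\,\max_jb_ju_j^s$.*

*Proof.* We have $\sum_jb_jt^j=(1+t)^n/(1-t)^{n+1}$. So $(b_j)$ is a convolution of copies of $(1,1)$ and $(1,1,1,\dots)$. A convolution of nonnegative log-concave sequences without internal zeros is log-concave (Hoggar, 1974). This proves the first claim.

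Let $\theta=p^s$. Summation by parts gives $\Phi_s=(1-\theta)\sum_jb_ju_j^s$. So $\Pr[J=j]=(1-\theta)b_ju_j^s/\Phi_s$ defines a random variable $J$. By the generating function, $J$ is a sum of $n$ Bernoulli variables and $n+1$ geometric variables with ratio $\theta$, all independent. Hence $\operatorname{Var}(J)\le3n/(1-\theta)^2$.

By Chebyshev's inequality, $J$ lies within two standard deviations of its mean with probability at least $3/4$. That range contains at most $8\sqrt n/(1-\theta)$ integers. One of them has probability at least $3(1-\theta)/(32\sqrt n)$, which proves the second claim. ∎

### B.6 Proof of Theorem 3 and Corollary 4

*Proof of Theorem 3.* The upper bound is Theorem 2 with a value of $k$ that attains $M_q$.

For the lower bounds we apply Lemma 7 with $p'=e^{-\varepsilon'}$ and let $\varepsilon'\downarrow\varepsilon$. Mark quantities at level $\varepsilon'$ with a prime. Since $\mu'\le(\tau'/\tau)^n\mu$ pointwise, the quantities $M_q'$, $N_q'$ and $\Phi_2'$ exceed $M_q$, $N_q$ and $\Phi_2$ by at most the factor $(\tau'/\tau)^{2n}$, which tends to $1$. It therefore suffices to prove the filter bounds at each privacy level, and we drop the primes. In particular, (6) gives the lower bound in (a).

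For (b), we claim that some filter $K$, depending only on $n$, $\varepsilon$ and $q$, satisfies

$$\sum_{z\in S}(K\pi)(z)^2\lesssim\varepsilon^2M_q\qquad\text{for all $p$-smooth $\pi$ and all }|S|\le q.\tag{13}$$

For $q=\infty$, take $K=K_2$ and apply Lemmas 11 and 12.

For finite $q$, choose $r$ with $b_r\le q<b_{r+1}$, and define $s>0$ by $b_{r+1}/b_r=p^{-s}$. Note that $b_ju_j^2\le M_q$ for $j\le r$. By Lemma 12, the ratio $b_{j+1}/b_j$ is at least $p^{-s}$ for $j\le r$ and at most $p^{-s}$ for $j\ge r$. There are three cases.

*Case $s\le2$.* Here $b_ju_j^2$ is nonincreasing for $j\ge r$, so $\max_jb_ju_j^2\le M_q$. Again $K_2$ satisfies (13).

*Case $2<s\le4$.* Here $b_ju_j^s$ is largest at $j=r$, and $q\le p^{-4}b_r\lesssim b_r$. By Hölder's inequality and Lemmas 11 and 12,

$$\sum_{z\in S}(K_s\pi)(z)^2\lesssim q^{1-2/s}\big(\varepsilon^sb_ru_r^s\big)^{2/s}\lesssim\varepsilon^2b_ru_r^2\le\varepsilon^2M_q.$$

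*Case $s>4$.* Here $b_ju_j^2\le p^{2(r-j)}b_ru_r^2$ for $j\le r$. The terms of $N_q$ with $b_r<k\le q$ all equal $\mu_q^2$. Summing the other terms by parts,

$$N_q\le q\mu_q^2+b_ru_r^2+(1-p^2)\sum_{j<r}b_ju_j^2\le3M_q.$$

So $K_0$ satisfies (13), by (6).

Lemma 7 now gives $V_q+1\gtrsim1/(\varepsilon^2M_q)$. Part (a) and $N_q\le1$ give $V_q+1\ge\coth^2\varepsilon_0$, and hence

$$V_q\ge(1-\tanh^2\varepsilon_0)(V_q+1).\tag{14}$$

Since $\varepsilon\lesssim1-p$, part (b) follows. ∎

*Proof of Corollary 4.* For $q=1$, use $M_1=\tau^{2n}$. For $q=\infty$, a geometric sum gives $\Phi_2=\big(\tau(1+\tau^2)/2\big)^n=\rho^{-n}$. Lemma 12 gives $M_\infty\ge\Phi_2/(11\sqrt n)$, so $V_\infty\le44\sqrt n\,\rho^n/(1-p)^2$. The matching lower bound follows from Lemma 11 with $s=2$, Lemma 7 and (14). ∎

### B.7 Proof of Theorem 5

Adding a constant to $f$ adds the same constant to $g^*$, so we may assume $f(x)=0$. Write $m=\mathrm{MSE}_f(x)=\mathbb E[f(\tilde x)^2]$ and $t=\tanh(\varepsilon/4)$, so that $\lambda(\zeta)=t^np^{|\zeta|/2}$.

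We have $\bar\mu\le2\mu$ and $\mu(z)\le p^{-|\zeta|}\mu(z+\zeta)$. Hence $\mathbb E[f(y+\zeta)^2]\le2p^{-|\zeta|}m$ for each fixed $\zeta$, and so

$$\mathbb E\big[(f(y)-f(y+\zeta))^2\big]\le8p^{-|\zeta|}m.$$

Also $A\bar\mu(\zeta)\le2p^{|\zeta|}/(1-p^2)$. Averaging over $\zeta\sim\lambda$,

$$\mathbb E[(g^*-f(y))^2]\le\frac{32\,m}{(1-p^2)^2}\sum_\zeta\frac{p^{|\zeta|}}{\lambda(\zeta)}=\frac{32\,m\,t^{-2n}}{(1-p^2)^2}.$$

Since $\mathbb E[f(y)^2]\le2m$ and $(\sqrt2+\sqrt{32})^2=50$, Minkowski's inequality gives the stated bound for $\mathbb E[(g^*)^2]$. In particular, $g^*$ is integrable.

For fixed $\zeta$, Theorem 1 applied to $f-f(\cdot+\zeta)$ gives $\mathbb E[A\,b\,(f(y)-f(y+\zeta))]=f(x)-f(x+\zeta)$. Therefore

$$\mathbb E[g^*]=\mathbb E[f(y)]+\sum_\zeta\bar\mu(\zeta)\big(f(x)-f(x+\zeta)\big)=f(x).\qquad∎$$
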